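# How Many Fixed Weight Vectors Approximate K-Adaptability under Objective Uncertainty?

Claude

*Autonomous unpublished manuscript*

Under objective uncertainty, the $K$-adaptability problem minimizes over $K$ policies and a vector of mixing weights. Fixing the weights removes all bilinear terms and leaves a static robust problem. We ask how many weight vectors, chosen before the instance is known, must be tried to come within a factor $1+\varepsilon$ of the optimum on every instance with nonnegative costs. For small $\varepsilon$ and every $K\ge2$, we determine the logarithm of this number up to universal constants. It equals $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$ for all $K\ge\varepsilon^{-2}$, independently of $K$. We then allow the fixed-weight problem $\lfloor cK\rfloor$ policies for a constant $c\ge1$, while the benchmark keeps $K$. In the worst case over $K$, the logarithm is $\varepsilon^{-1/\lfloor c\rfloor}$ up to logarithmic factors. For $K\ge\varepsilon^{-5}$ there is a threshold at $c=2$: the number of weight vectors is at least exponential in $1/\varepsilon$ for $c<2$, at most quasi-polynomial for $c=2$, and polynomial for $c>2$.

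*Key words:* robust optimization, K-adaptability, approximation schemes, packing

## 1. Introduction

Two-stage robust problems with discrete recourse are often approximated by preparing a few recourse policies in advance and implementing the best one once the uncertainty is revealed. If only the objective is uncertain, the resulting $K$-adaptability problem reads

$$
\mathrm{opt}_K=\min_{\substack{x\in\mathcal X\\ y^1,\dots,y^K\in\mathcal Y(x)}}\ \max_{\xi\in\Xi}\Big[\xi^\top Cx+\min_{k\in[K]}\xi^\top Qy^k\Big].
\tag{$\mathcal{PO}_K$}
$$

Here $\mathcal X$ is compact, $\mathcal Y(x)=\{y\in\mathcal Y:Tx+Wy\le h\}$ with $\mathcal Y\subseteq\{0,1\}^M$, and $\Xi$ is a nonempty polytope. We assume that the problem is feasible. Unless stated otherwise, we also assume *nonnegative costs*: $\xi^\top Cx\ge0$ and $\xi^\top Qy\ge0$ on $\Xi\times\mathcal X\times\mathcal Y$.

Hanasusanto et al. (2015) reformulate $\mathcal{PO}_K$ as a mixed-integer linear program (MILP). They replace the inner minimum by a mixture with weights $\beta$ and linearize the products $\beta_ky^k$. In their supply chain experiments, they obtain starting solutions by fixing all weights at $1/K$. This device suggests studying, for any weight vector $\beta$ in the unit simplex $\Delta_J$, the *fixed-weight problem*

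$$
\mathrm{opt}(\beta)=\min_{\substack{x\in\mathcal X\\ y^1,\dots,y^J\in\mathcal Y(x)}}\ \max_{\xi\in\Xi}\ \xi^\top\Big(Cx+\sum_{j\in[J]}\beta_jQy^j\Big).
\tag{1}
$$

Problem (1) is a static robust problem with a linear objective, so it needs no linearization. Its optimal solutions are $J$-adaptable solutions of worst-case cost at most $\mathrm{opt}(\beta)$. The minimax theorem gives $\mathrm{opt}_K=\min_{\lambda\in\Delta_K}\mathrm{opt}(\lambda)$. We ask how much of this last minimization is necessary.

**Definition 1.** A finite set $\mathcal B\subseteq\Delta_J$ is a *$(K,\varepsilon)$-list* if $\min_{\beta\in\mathcal B}\mathrm{opt}(\beta)\le(1+\varepsilon)\,\mathrm{opt}_K$ for every instance with nonnegative costs. We denote the size of a smallest such list by $N(K,J,\varepsilon)$.

A grid on the simplex gives a list of size exponential in $K$. A much shorter list is conceivable because (1) may repeat a policy, which merges weights.

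Buchheim and Kurtz (2017) use the mixture representation to solve min-max-min problems with large $K$, and Chassein et al. (2019) develop algorithms for budgeted uncertainty. Kurtz (2021, 2024) bounds the loss from using fewer policies. These works do not study weights that are prescribed independently of the instance.

The closest results come from network flows and scheduling. Baier et al. (2005) show that equal path values lose at most a factor 2 in the maximum $k$-splittable flow problem. For the same problem and any fixed accuracy, Koch et al. (2006) construct a polynomial number of candidate vectors of path values, using the observation that constantly many distinct values suffice. In speed-robust scheduling, Eberle et al. (2023) divide a workload into bags before the machine speeds are known. They find the best single division of a perfectly divisible workload, and Minařík and Sgall (2024) treat arbitrary numbers of bags. As we show below, these scheduling results settle when $N(K,J,\varepsilon)=1$. We know of no earlier list whose size is independent of $K$ for arbitrary accuracy, and of no lower bounds for longer lists.

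Our contributions, all for sufficiently small $\varepsilon$, are the following.

1. We determine $\log N(K,K,\varepsilon)$ up to universal constants for all $K\ge2$. In particular, $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ static problems suffice for every $K$, and this is best possible for $K\ge\varepsilon^{-2}$.
2. We determine $\sup_K\log N(K,\lfloor cK\rfloor,\varepsilon)$ up to logarithmic factors for every constant $c\ge1$. Its exponent depends only on $\lfloor c\rfloor$.
3. For $K\ge\varepsilon^{-5}$, we determine the order of $\log N(K,\lfloor cK\rfloor,\varepsilon)$ for every constant $c\ge1$ other than 2. We show that the exponential growth of the list ends exactly at $c=2$.

The results have limits. We count fixed-weight problems, and each of them may be hard to solve. The lower bounds concern lists that do not depend on the instance. At $c=2$, our bounds on $\log N$ for large $K$ differ by a factor $\log^2\varepsilon^{-1}$.

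Section 2 reduces the question to a packing problem and treats $J=K$. Section 3 studies spare policies, and Section 4 concludes. The proofs are collected in the E-Companion.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf e$ for the vector of ones, and $|b|$ for the sum of the components of $b\ge0$. Logarithms are to base 2.

## 2. The Fixed-Weight Problem without Spare Policies

We say that $b\in\mathbb R^J_+$ *fits into* $\lambda\in\mathbb R^K_+$, written $b\preceq\lambda$, if some map $\sigma:[J]\to[K]$ satisfies $\sum_{j:\sigma(j)=k}b_j\le\lambda_k$ for all $k$. We call the components of $b$ *items* and those of $\lambda$ *bins*. The relation $\preceq$ is transitive.

**Proposition 1.** *A nonempty finite set $\mathcal B\subseteq\Delta_J$ is a $(K,\varepsilon)$-list if and only if every $\lambda\in\Delta_K$ admits some $\beta\in\mathcal B$ with $\beta\preceq(1+\varepsilon)\lambda$.*

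*If this condition fails, there is an instance on which every optimal solution of (1), for every $\beta\in\mathcal B$, has worst-case cost above $(1+\varepsilon)\,\mathrm{opt}_K$. This remains true if the second stage is subsequently reoptimized.*

Our lower bounds therefore apply to the decisions that the fixed-weight problems return, as well as to their optimal values.

**Remark 1 (Costs of Arbitrary Sign).** Suppose instead that, in each scenario, the second-stage costs of any two policies differ by at most $D$. Then every $(K,\varepsilon)$-list satisfies $\min_{\beta\in\mathcal B}\mathrm{opt}(\beta)\le\mathrm{opt}_K+\varepsilon D$. Indeed, if $\lambda$ is optimal and $\beta\preceq(1+\varepsilon)\lambda$, the bin loads $\mu\in\Delta_K$ satisfy $\sum_k(\mu_k-\lambda_k)^+\le\varepsilon$.

For a single vector, the condition in Proposition 1 is the speed-robust scheduling problem. The next statement is thus a translation of results of Eberle et al. (2023) and Minařík and Sgall (2024). We include its short proof for completeness.

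**Proposition 2.** *Let $K\ge2$ and $q=1-1/K$.*

*(i) The set $\{\mathbf e/J\}$ is a $(K,\varepsilon)$-list if and only if $\varepsilon\ge(K-1)/J$.*

*(ii) We have $N(K,J,\varepsilon)=1$ if and only if $1+\varepsilon\ge1/(1-q^J)$. In that case the weights $\beta_j\propto q^{j-1}$ form a list.*

**Example 1.** For $J=K=2$, equal weights can lose a factor $3/2$, whereas the weights $(2/3,1/3)$ never lose more than $4/3$. As $J=K$ grows, the best possible guarantees of equal and geometric weights tend to $2$ and $e/(e-1)\approx1.58$, respectively.

Higher accuracy requires several vectors. Our first main result says how many.

**Theorem 1.** *For all $0<\varepsilon\le10^{-5}$ and $K\ge2$, with universal implied constants,*

$$
\log N(K,K,\varepsilon)=
\begin{cases}
\Theta\big(K\log\frac{2}{\varepsilon K}\big)&\text{if }K\le\varepsilon^{-1},\\[2pt]
\Theta\big(\varepsilon^{-1}\log(2\varepsilon K)\big)&\text{if }\varepsilon^{-1}\le K\le\varepsilon^{-2},\\[2pt]
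\Theta\big(\varepsilon^{-1}\log\varepsilon^{-1}\big)&\text{if }K\ge\varepsilon^{-2}.
\end{cases}
$$

In the first regime, every weight has to be guessed individually. In the second, each doubling of $K$ adds a scale of weights that costs $\Theta(1/\varepsilon)$ bits to describe. In the third, the largest weights can be split into pieces, at the negligible price of abandoning the smallest ones.

**Remark 2 (Totally Unimodular Recourse).** The vectors in our lists for Theorem 1 have $O(\varepsilon^{-1}\log\varepsilon^{-1})$ distinct components. Suppose that $\mathcal Y=\{0,1\}^M$, that $W$ is totally unimodular, and that $h-Tx$ is integral on $\mathcal X$. By the integer decomposition theorem of Baum and Trotter (1978), the sums of $r$ policies are exactly the integer vectors $z$ with $0\le z\le r\mathbf e$ and $Wz\le r(h-Tx)$. Policies of equal weight can then be aggregated. Neither the number of fixed-weight problems nor their numbers of variables and constraints need to grow with $K$.

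## 3. The Fixed-Weight Problem with Spare Policies

We now allow $J=\lfloor cK\rfloor$ policies in (1) for a constant $c\ge1$, and we continue to compare against $\mathrm{opt}_K$. In this section, the implied constants and the meaning of "sufficiently small" may depend on $c$.

**Theorem 2.** *Fix $c\ge1$ and let $m=\lfloor c\rfloor$. For sufficiently small $\varepsilon>0$,*

$$
\Omega\big(\varepsilon^{-1/m}\big)\ \le\ \sup_{K\ge1}\ \log N(K,\lfloor cK\rfloor,\varepsilon)\ \le\ O\big(\varepsilon^{-1/m}\log^2\varepsilon^{-1}\big).
$$

*The lower bound holds at some $K=\Theta(\varepsilon^{-1/m})$.*

Spare policies thus improve the exponent only in whole multiples of $K$. With $m$ items per bin, each bin can be written as an $m$-digit number. With fewer than $m+1$ items per bin on average, a constant fraction of the bins has to manage with $m$.

One might expect large values of $K$ to be the hardest. For $c\ge2$ they are far easier.

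**Theorem 3.** *Fix $c\ge1$. For sufficiently small $\varepsilon>0$ and all $K\ge\varepsilon^{-5}$,*

$$
\log N(K,\lfloor cK\rfloor,\varepsilon)=
\begin{cases}
\Theta(\varepsilon^{-1}\log\varepsilon^{-1})&\text{if }c=1,\\
\Theta(\varepsilon^{-1})&\text{if }1<c<2,\\
\Omega(\log\varepsilon^{-1})\ \text{and}\ O(\log^3\varepsilon^{-1})&\text{if }c=2,\\
\Theta(\log\varepsilon^{-1})&\text{if }c>2.
\end{cases}
$$

For $c<2$, many bins receive a single item, so the list has to anticipate their sizes. For $c=2$, every bin can be cut at a smoothly distributed point. The histogram of the pieces then depends on only a few moments of the bin sizes, the same effect that gives Gaussian mixtures small metric entropy (Ghosal and van der Vaart 2001).

For $c>2$, even these moments are unnecessary. A theorem of Hall (1952) yields one set of items that almost exactly fills any batch of similar bins with a given total. Mao et al. (2019) study a continuous analogue, the possible sums of dependent uniform random variables.

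**Remark 3.** For $c\ge2$ and small $\varepsilon$, Theorems 2 and 3 show that $N(K,\lfloor cK\rfloor,\varepsilon)$ is not monotone in $K$. It equals 1 at $K=1$, is exponential in a power of $1/\varepsilon$ at an intermediate $K$, and is at most quasi-polynomial for large $K$.

## 4. Conclusion

Fixing the mixing weights can be turned from a starting heuristic into an approximation scheme. Under objective uncertainty and nonnegative costs, $K$-adaptability reduces to a number of static robust problems that depends only on the accuracy. We have determined the order of the logarithm of this number, and how it falls when spare policies are allowed. It remains open whether a list of polynomial size exists for large $K$ at exactly $c=2$. We also leave open the logarithmic factors in Theorem 2 for $c\ge2$.

## E-Companion: Proofs

**Proof of Proposition 1.** Suppose that the condition holds. Let $\lambda\in\Delta_K$ satisfy $\mathrm{opt}(\lambda)=\mathrm{opt}_K$, with optimal solution $(x,y^1,\dots,y^K)$. Let $\sigma$ fit some $\beta\in\mathcal B$ into $(1+\varepsilon)\lambda$. By nonnegativity, every $\xi\in\Xi$ satisfies

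$$
\xi^\top Cx+\sum_j\beta_j\,\xi^\top Qy^{\sigma(j)}\le(1+\varepsilon)\Big(\xi^\top Cx+\sum_k\lambda_k\,\xi^\top Qy^k\Big)\le(1+\varepsilon)\,\mathrm{opt}_K .
$$

Hence $\mathrm{opt}(\beta)\le(1+\varepsilon)\,\mathrm{opt}_K$.

Suppose now that the condition fails. The set of $\lambda$ satisfying it is closed, so it fails for some $\lambda>0$. Choose $r>1+\varepsilon$ such that no $\beta\in\mathcal B$ fits into $r\lambda$. Consider the instance with

$$
\mathcal X=\{0,1\},\quad \mathcal Y(x)=\{y\in\{0,1\}^K:x+\mathbf e^\top y=1\},\quad \Xi=\{\xi\ge0:\lambda^\top\xi=1\},
$$

and with $C=r\lambda$ and $Q=I$.

The decision $x=1$ forces $y=0$ and costs $r$ in every scenario. For $x=0$, the policies are unit vectors, and a choice of $J$ policies is a map $\sigma:[J]\to[K]$. Its objective value in (1) is $\max_k\lambda_k^{-1}\sum_{\sigma(j)=k}\beta_j$, which exceeds $r$ for $\beta\in\mathcal B$. Thus every optimal solution has $x=1$. On the other hand, $x=0$ and the $K$ unit vectors show that $\mathrm{opt}_K\le\mathrm{opt}(\lambda)\le1$. □

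**Proof of Proposition 2.** (i) For $\lambda\in\Delta_K$ we have $\sum_k\lfloor(J+K-1)\lambda_k\rfloor>J-1$. Hence $\mathbf e/J\preceq\frac{J+K-1}{J}\lambda$. No smaller factor works for $\lambda=(J,1,\dots,1)/(J+K-1)$, since the first bin would then hold at most $J-1$ items and the others none.

(ii) Let $b_j=q^{j-1}/K$. After $b_1,\dots,b_{j-1}$ have been placed into $\lambda\in\Delta_K$, the total free space is $q^{j-1}$, so some bin has room for $b_j$. Thus $b\preceq\lambda$, and $|b|=1-q^J$.

Conversely, let $b_1\ge\dots\ge b_J$ fit into every $\lambda\in\Delta_K$, and put $s_j=b_1+\dots+b_j$. Equal bins show that $b_1\le1/K$. If $b_j>0$, take $K-1$ bins just smaller than $b_j$. The first $j$ items must then share the last bin, and in the limit $s_j\le1-(K-1)b_j$. This inequality also holds if $b_j=0$. It is equivalent to $1-s_j\ge q(1-s_{j-1})$, so $|b|\le1-q^J$. Proposition 1 completes the proof. □

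The remaining proofs use two consequences of Proposition 1.

*Upper bounds.* A *$\delta$-family for $(K,J)$* is a finite set of nonnegative vectors with at most $J$ positive components each, such that every $\lambda\in\Delta_K$ admits a member $b\preceq\lambda$ with *loss* $1-|b|\le\delta$. Normalizing the nonzero members of an $(\varepsilon/2)$-family gives a $(K,\varepsilon)$-list. We construct families by deleting, splitting and rounding down the bins of $\lambda$, and then counting the possible outcomes. Throughout we put $n=\lceil12/\varepsilon\rceil$, so that a loss of $6/n$ is admissible.

*Lower bounds.* Let $\lambda\in\mathbb R^K_+$ have total $\Lambda$. We say that $\beta$ *serves* $\lambda$ if $b=\Lambda\beta/(1+\varepsilon)$ fits into $\lambda$. The unused space in the bins, or *slack*, then totals at most $\varepsilon\Lambda$. If $\lambda$ is random with a deterministic total, and each $\beta\in\Delta_J$ serves it with probability at most $p$, then $N(K,J,\varepsilon)\ge1/p$.

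We also use the following Chernoff bound (Mitzenmacher and Upfal 2005, Theorem 4.4).

(C) *A sum of independent $0/1$ variables with mean at most $r/6$ is at least $r$ with probability at most $2^{-r}$.*

The proof of Theorem 1 needs two lemmas. The first uses the linear grouping of Fernandez de la Vega and Lueker (1981).

**Lemma 1.** *Let $K\ge n^2$.*

*(i) Every $\lambda\in\Delta_K$ admits some $\nu\preceq\lambda$ with $K$ components, each at most $n/K$, such that $|\nu|\ge1-2/n$.*

*(ii) There is $K_0\le2n^2$ such that, for every integer $m\ge1$, a $\delta$-family for $(K_0,mK_0)$ yields a $(\delta+3/n)$-family for $(K,mK)$ of no larger size.*

*Proof.* (i) Delete the $\lceil K/n\rceil$ smallest bins, whose total is at most $2/n$. Split each remaining bin $\lambda_k$ into $\lceil\lambda_kK/n\rceil$ equal pieces. This adds at most $K/n$ components. Pad with zeros.

(ii) Put $g=\lfloor K/n^2\rfloor$ and $K_0=\lfloor K/g\rfloor\le2n^2$. Sort $\nu$ in decreasing order and let $\mu_i=\nu_{ig}$ for $i\in[K_0]$. Then $g$ copies of $\mu$ fit into $\nu$ together. Since $g\mu_i$ is at least the sum of the at most $g$ entries that follow $\nu_{ig}$,

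$$
g|\mu|\ge|\nu|-(\nu_1+\dots+\nu_g)\ge1-3/n .
$$

Take a member $b\preceq\mu/|\mu|$ of the given family with loss at most $\delta$. Then $g$ copies of $(1-3/n)b/g$ fit into $\lambda$. They have at most $mK$ positive components and total at least $1-\delta-3/n$. □

**Lemma 2.** *Let $0<\theta<1/3$, and let $R,H$ be positive integers with $R\le\theta^3/(216\varepsilon)$. Put $u=R(2^H-1)$. If $u<K\le J$ and*

$$
2^{H-1}\Big(\frac{J-K}{K-u}+3\varepsilon\Big)\le1-3\theta,
\tag{EC.1}
$$

*then $\log N(K,J,\varepsilon)\ge\theta RH$.*

*Proof.* Put $g=2^{H-1}\lfloor(K-1)/u\rfloor$. For $0\le i<H$ and $a\in[R]$, let group $(i,a)$ consist of $g/2^i$ bins of size $2^it_{ia}$, where the $t_{ia}$ are independent and uniform on $[1,2]$. Give each of these bins the *rank* $2^i$. Every group has total rank $g$, and all groups together have total rank $V=gRH$.

The number of grouped bins is $G=u\lfloor(K-1)/u\rfloor$. It satisfies $K-u\le G\le V$ and $1\le K-G\le G$. Add $K-G-1$ bins of size 1, and a last bin that brings the total to $\Lambda=2V+K-G\le3V$. All $K$ bins have size at least 1.

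Suppose that $\beta$ serves this vector, and put $\delta=3\varepsilon/\theta\le1/2$. Call a grouped bin *good* if it holds exactly one item and its slack is at most $\delta$ times its rank. There are two ways to fail.

- The grouped bins with larger slack, which include the empty ones, have total rank at most $\varepsilon\Lambda/\delta\le\theta V$.
- At most $3\varepsilon V$ bins are empty, so at most $J-K+3\varepsilon V$ bins hold several items. By (EC.1), the grouped ones among them have total rank at most $(1-3\theta)V$.

The good bins therefore have total rank at least $2\theta V$. Consequently, in at least $\theta RH$ groups, a fraction of at least $\theta$ of the bins is good. Each such group $(i,a)$ is *matched*, meaning that $b$ has at least $\theta g/2^i$ items in the interval $[2^i(t_{ia}-\delta),2^it_{ia}]$.

For fixed $\beta$, the groups are matched independently. Let $B_i$ be the number of items of size at least $2^{i-1}$. Only these can lie in the interval, each with probability at most $\delta$. By Markov's inequality, group $(i,a)$ is matched with probability at most $\delta B_i2^i/(\theta g)$. An item of size $z$ contributes at most $4z$ to $\sum_iB_i2^i$, so this sum is at most $12V$. The expected number of matched groups is thus at most

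$$
\frac{12R\delta V}{\theta g}=\frac{36\varepsilon R}{\theta^2}\,RH\le\frac{\theta RH}{6}.
$$

By (C), $\beta$ serves the vector with probability at most $2^{-\theta RH}$. □

**Proof of Theorem 1.** We begin with the upper bounds. Sort $\lambda\in\Delta_K$ in decreasing order.

*Case $K\le n$.* Round each bin down to a multiple of $1/(nK)$, with loss at most $1/n$. In these units, an outcome is determined by its consecutive differences $d\in\mathbb Z^K_+$, where $d_K$ is the last entry. They satisfy $\sum_kkd_k\le nK$. The disjoint cubes $d+[0,1)^K$ lie in the simplex $\{z\ge0:\sum_kkz_k\le nK+K^2\}$. The number of outcomes is therefore at most

$$
\frac{(nK+K^2)^K}{(K!)^2}\le\Big(\frac{2e^2n}{K}\Big)^K .
$$

*Case $K>n$.* We use geometrically growing groups, as in Birgé (1987). Put $H=1+\lceil\log(K/n)\rceil$, $g_0=1$, and $g_i=2^{i-1}$ for $1\le i<H$. Pad $\lambda$ with zeros and divide it into consecutive levels $0,\dots,H-1$. Level $i$ consists of $n$ consecutive groups of $g_i$ bins.

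Lower each bin to the smallest value in its group. Level 0 loses nothing. By telescoping, level $i\ge1$ loses at most $g_i\lambda_{ng_i}$. Level $i-1$ contains at least $ng_i/2$ bins, all of size at least $\lambda_{ng_i}$, so this loss is at most $2/n$ times the total of level $i-1$. Altogether we lose at most $2/n$.

Next, round the values in level $i$ down to multiples of $1/(Hn^2g_i)$, losing at most another $1/n$ in total. In these units, the group values form $H$ integer partitions of combined size at most $Hn^2$. By the generating function for partitions, the number of outcomes is at most

$$
e^{Hn}\prod_{a\ge1}\big(1-e^{-a/n}\big)^{-H}
=\exp\Big(Hn+H\sum_{r\ge1}\frac1{r(e^{r/n}-1)}\Big)\le e^{3Hn}.
$$

We have obtained a $(3/n)$-family whose size has logarithm $O(n\log(2K/n))$.

For $K\ge n^2$, we combine the two cases with Lemma 1(ii) and obtain a $(6/n)$-family whose size has logarithm $O(n\log n)$. Since $n=\Theta(1/\varepsilon)$, all three upper bounds follow. The members of these families have $O(n\log n)$ distinct components, as claimed in Remark 2.

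For the lower bounds, first let $K\le1/(16\varepsilon)$. Draw $\lambda_1,\dots,\lambda_{K-1}$ independently and uniformly from $[1,2]$, and choose $\lambda_K\ge2$ so that the total is $2K$. If $\beta$ serves $\lambda$, the slack is at most $2\varepsilon K<1$. No bin is then empty, so each bin holds exactly one item. For each of the $K!$ assignments, the slacks of the first $K-1$ bins must lie in a simplex of volume $(2\varepsilon K)^{K-1}/(K-1)!$. The probability of being served is thus at most

$$
K(2\varepsilon K)^{K-1}\le(4\varepsilon K)^{K-1}.
$$

This gives $\log N=\Omega(K\log\frac2{\varepsilon K})$.

For $K\ge1/(16\varepsilon)$, apply Lemma 2 with

$$
J=K,\qquad\theta=\tfrac14,\qquad R=\Big\lfloor\frac1{13824\,\varepsilon}\Big\rfloor,\qquad H=\Big\lfloor\log\min\Big\{\frac KR,\frac1{6\varepsilon}\Big\}\Big\rfloor .
$$

Then $R,H\ge1$, $u<K$, and (EC.1) holds. We obtain $\log N=\Omega\big(\varepsilon^{-1}\log(2+\min\{\varepsilon K,\varepsilon^{-1}\})\big)$, which covers the remaining range. □

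**Proof of Theorem 2.** For the upper bound, Lemma 1(ii) shows that it suffices to construct a $(3/n)$-family for $(K,mK)$ when $K\le2n^2$.

Delete all bins smaller than $1/(nK)$, losing at most $1/n$. Each remaining bin $\lambda_k$ lies in $(2^{-i-1},2^{-i}]$ for an integer $0\le i\le\log(nK)$. Put $r=\lceil n^{1/m}\rceil$ and truncate the base-$r$ expansion of $2^i\lambda_k$ after $m$ digits. This fills the bin with $m$ items of the form $d\,r^{-l}2^{-i}$, where $0\le d\le r$ and $l\in[m]$. The slack is at most $2^{-i}/n\le2\lambda_k/n$.

The total loss is at most $3/n$. There are $O(n^{1/m}\log n)$ possible item sizes, and each occurs at most $2mn^2$ times. The logarithm of the number of outcomes is hence $O(n^{1/m}\log^2n)$.

For the lower bound, put

$$
\eta=1-\frac c{m+1}>0,\qquad\delta=\frac{8\varepsilon}\eta,\qquad K=\Big\lfloor\frac1{m+1}\Big(\frac{\eta^2}{96\,\varepsilon}\Big)^{1/m}\Big\rfloor ,
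$$

and let $J=\lfloor cK\rfloor$. For small $\varepsilon$ we have $K\ge4/\eta$. Again draw $\lambda_1,\dots,\lambda_{K-1}$ independently and uniformly from $[1,2]$, and complete the total to $2K$.

Suppose that $\beta$ serves $\lambda$. At most $(1-\eta)K$ bins hold more than $m$ items, and at most $\eta K/4$ bins have slack above $\delta$. Hence at least $3\eta K/4-1\ge\eta K/2$ of the first $K-1$ bins lie in $S+[0,\delta]$, where $S$ is the set of sums of at most $m$ items of $b$.

The set $S$ depends only on $\beta$, and it has at most $(J+1)^m\le((m+1)K)^m$ elements. Each of the first $K-1$ bins therefore lies in $S+[0,\delta]$ independently, with probability at most $\delta((m+1)K)^m\le\eta/12$. By (C), $\log N\ge\eta K/2$. □

The proof of Theorem 3 uses the following result of Hall (1952). *If the integers $w_1,\dots,w_P$ sum to $0$ modulo $P$, then there are two orderings $(p_k)$ and $(p'_k)$ of $\{0,\dots,P-1\}$ with $p_k-p'_k\equiv w_k\pmod P$ for all $k$.* Replacing $p'_k$ by $-p'_k\bmod P$ gives the same statement for sums.

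**Lemma 3.** *For integers $P\ge1$ and $t\ge0$, let $\Gamma(P,t)$ consist of two copies of each of $0,1,\dots,P-1$ and $t$ copies of $P$. Its total is $P(P-1+t)$. It fits into any $P$ bins that have size at least $P$ each and total size at least $P(P+t)$.*

*Proof.* Let $v_1,\dots,v_P$ be the bins. Since $\sum_k\lfloor v_k\rfloor\ge P(P-1+t)$, there are integers $w_k$ with $P-1\le w_k\le v_k$ and $\sum_kw_k=P(P-1+t)$. Choose orderings with $p_k+p'_k\equiv w_k\pmod P$. As $p_k+p'_k\le2P-2<w_k+P$, we have $w_k=p_k+p'_k+t_kP$ for an integer $t_k\ge0$. Summing over $k$ gives $\sum_kt_k=t$. Place $p_k$, $p'_k$ and $t_k$ copies of $P$ into bin $k$. □

**Proof of Theorem 3.** The case $c=1$ is part of Theorem 1. Put $J=\lfloor cK\rfloor$. We prove the remaining bounds in five steps.

*Step 1: lower bound for $1<c<2$.* Apply Lemma 2 with $\theta=(2-c)/6$, $H=1$ and $R=\lfloor\theta^3/(216\varepsilon)\rfloor$. We have $u=R\le\theta K$, so

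$$
\frac{J-K}{K-u}\le\frac{1-6\theta}{1-\theta}\le1-5\theta .
$$

Thus (EC.1) holds for small $\varepsilon$, and $\log N\ge\theta R=\Omega(1/\varepsilon)$.

*Step 2: upper bound for $1<c<2$.* Put $\eta=c-1$ and $R=\lceil8/(\eta\varepsilon)\rceil$, so that $K\ge R$ for small $\varepsilon$. Split each bin $\lambda_k$ into $\lceil\eta K\lambda_k\rceil$ equal pieces. This gives at most $J$ pieces, each of size at most $1/(\eta K)$.

Sort the pieces, pad with zeros, and form $2R$ consecutive groups of $g=\lceil K/R\rceil\le2K/R$ pieces. Lowering each group to its smallest value loses at most $g/(\eta K)\le2/(\eta R)$. Rounding down to multiples of $1/(RK)$ loses at most $2/R$. The total loss is at most $\varepsilon/2$. An outcome is a nonincreasing sequence of $2R$ integers in $[0,R/\eta]$, and there are at most $2^{2R+R/\eta}=2^{O(1/\varepsilon)}$ of these.

*Step 3: lower bound for $c\ge2$.* Put

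$$
H=\lfloor\tfrac12\log\varepsilon^{-1}\rfloor,\qquad\ell=\lfloor H/(16c)\rfloor,\qquad g=\lfloor(K-1)/\ell\rfloor\ge K/(2\ell).
$$

Draw an $\ell$-element subset $I\subseteq[H]$ uniformly. Let $\lambda$ have $g$ bins of size $2^{-i}$ for each $i\in I$, one bin that completes the total to $K$, and zeros otherwise.

For fixed $\beta$, let $M_i$ be the total of the items of $b$ that have size at most $2^{-i}$. Call $i\in[H]$ *rich* if $2^iM_i\ge g/2$. For small $\varepsilon$ we have $g2^{-i}\ge K\sqrt\varepsilon/(2\ell)\ge2\varepsilon K$. If $\beta$ serves $\lambda$, the bins of size $2^{-i}$ are therefore at least half full in total, so every $i\in I$ is rich.

Each item contributes at most 2 to $\sum_i2^iM_i$. Hence at most $4J/g\le8c\ell\le H/2$ indices are rich, and $\beta$ serves $\lambda$ with probability at most $2^{-\ell}$. Thus $\log N\ge\ell=\Omega(\log\varepsilon^{-1})$.

*Step 4: upper bound for $c=2$.* Replace $\lambda$ by the vector $\nu$ of Lemma 1(i) and delete the bins below $1/(nK)$. The loss is at most $3/n$. The remaining bins lie in $w=O(\log n)$ fixed windows of the form $[a,5a/4)$ with $a\le n/K$.

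Put $P=4n$ and consider one window, measuring sizes in units of $a/P$. Round its bins down to integers, which costs at most $1/n$ over all windows. Let $x_d$ be the number of bins of size $P+d$, for $0\le d<P/4$.

Put $r=\lceil\log_{4/3}(nP)\rceil$, and let $p$ be the multiple of the polynomial $(z(P-z))^r$ that satisfies $\sum_{z=0}^Pp(z)=1$. Then $p(z)=p(P-z)$. For integers $z\in[0,P]$ outside $[P/4,3P/4]$ we have $p(z)\le(3/4)^rp(P/2)$, so these integers have total mass at most $1/n$.

For all $d$ and all $z\in\{0,\dots,P\}$, cut $\lfloor x_dp(z)\rfloor$ of the bins of size $P+d$ into two items of sizes $z$ and $P+d-z$. Keep only the items with sizes in $Z=\{P/4,\dots,P\}$. By the symmetry of $p$, the number of items of size $z\in Z$ is at least $\phi(z)-P$, where

$$
\phi(z)=\sum_dx_d\big(p(z)+p(z-d)\big).
$$

Both items of a cut are kept whenever $P/4\le z\le3P/4$. It follows that

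$$
\sum_{z\in Z}z\,\phi(z)\ge(1-1/n)\sum_d(P+d)\,x_d .
\tag{EC.2}
$$

Whatever the counts $x_d$ are, $\phi$ is a polynomial of degree at most $2r$ with $0\le\phi\le2K$ on $Z$. Put $\kappa=K/n^4$. By the standard volume bound, the ball of radius $2K$ in a normed space of dimension at most $2r+1$ has a $\kappa$-net with at most $(1+4n^4)^{2r+1}$ points. Fix such a net for these polynomials under the maximum norm on $Z$.

Let $\phi'$ be a net point within $\kappa$ of $\phi$, and retain exactly $\max\{0,\lfloor\phi'(z)-\kappa-P\rfloor\}$ items of each size $z\in Z$. This many are available, and the number retained is at least $\phi(z)-2\kappa-P-1$. In the original units each item has size at most $n/K$. Relative to (EC.2), the additional loss over all windows is thus at most

$$
wP(2\kappa+P+1)\frac nK=O\Big(\frac{\log n}{n^2}+\frac{n^3\log n}{K}\Big)\le\frac1n ,
$$

because $K\ge\varepsilon^{-5}$ and $\varepsilon$ is small.

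The total loss is at most $6/n$, and at most $2K$ items are used. The outcome is determined by one net point per window, so $\log N\le w(2r+1)\log(1+4n^4)=O(\log^3n)$.

*Step 5: upper bound for $c>2$.* Fix an integer $s\ge4$ with $(2+1/s)(s+2)/(s-2)\le c$. Put $\gamma=1+s^{-2}$ and $a_i=s\gamma^{-i}$. Let $w=O(\log\varepsilon^{-1})$ be the least index with $a_w\le\varepsilon/8$. Let $P$ be the largest multiple of $s$ not exceeding $K/(sw)$, and put $t=P/s$. For small $\varepsilon$ we have $P\ge K/(2sw)\ge4/\varepsilon$.

Scale $\lambda$ to have total $K$, and split each bin into $\lceil\lambda_k/s\rceil$ equal pieces. This creates a pool of at most $K+K/s$ pieces of size at most $a_0$. For $i=1,\dots,w$ in turn, process the pieces with sizes in $(a_i,\gamma a_i]$ as follows.

1. Form as many batches of $P$ pieces as possible. Halve the fewer than $P$ remaining pieces and return the halves to the pool.
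2. The total of each batch exceeds $Pa_i$ by at most $Pa_i/s^2$. Remove this excess by trimming at most $2t$ of its pieces, by at most $a_i/(s+1)$ each. This is possible since $2t\le P$ and $2t/(s+1)\ge P/s^2$. Return the trimmings to the pool.
3. Measured in units of $a_i/(P+t)$, each batch now has total $P(P+t)$ and pieces of size at least $P$. Fill it with $\Gamma(P,t)$ in these units, using Lemma 3. This leaves a fraction $1/(P+t)$ of the batch unused.

Everything returned to the pool in round $i$ has size at most $a_i$, so the rounds are well defined. Let $B$ be the total number of batches, and let $F$ be the number of pieces left at the end. Halving adds at most $wP\le K/s$ pieces, and trimming adds at most $2BP/s$. Hence

$$
BP+F\le K(1+2/s)+2BP/s .
$$

This gives $BP\le K(s+2)/(s-2)$ and $F\le2K$. The number of items is $BP(2+1/s)\le cK$, and the unused space is at most $Fa_w+K/P\le\varepsilon K/2$.

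The outcome is determined by the number of batches in each of the $w$ rounds. These numbers sum to $B\le3K/P\le6sw$, so there are at most $\binom{w+6sw}{w}\le2^{(6s+1)w}$ outcomes. Thus $\log N=O(\log\varepsilon^{-1})$. □
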